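# Instrumental Variable Inference That Is Valid at Every Distribution:

Claude

*Autonomous unpublished manuscript*

## *An Extension Theorem for Semiparametric Functionals*

**Abstract.** Inference on a functional of an inverse problem is usually justified on a model in which the problem has a sufficiently regular solution. Targeting least-squares solutions enlarges that model but does not remove it. We show that it can be removed, and not only for inverse problems. Every bounded functional with a uniformly asymptotically linear estimator on some model extends to a functional with a uniformly asymptotically linear estimator over *all* distributions. The extension does not depend on the sample size, keeps the influence function on the model, and is built from the given estimator by an explicit recursion. For nonparametric instrumental variables this yields Wald intervals whose validity requires only i.i.d. sampling. Their target equals the structural parameter under the usual source and closedness conditions. When these conditions hold up to an error $\varepsilon$, the target is within $o(\varepsilon)$ of the doubly robust value of any approximate solution.

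## 1. Introduction

Nonparametric instrumental variable (NPIV) analysis rests on the equation
$$
Y=h(X)+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0 .
$$
Given observations of $W=(X,Y,Z)\sim P$, one wants a confidence interval for a linear functional $\mathbb E_P[m(W;h)]$. The standard theory requires solutions to two linear equations,
$$
T_Ph=r_P,\qquad T_P^*g=a_P, \tag{1}
$$
where $T_Ph=\mathbb E_P[h(X)\mid Z]$, $r_P=\mathbb E_P[Y\mid Z]$, and $a_P$ represents the functional.

Shen et al. (2026) argue that the validity of inference should not depend on (1) being solvable. They ask for an estimand that is always defined, equals the structural parameter when the structural model holds, and remains meaningful under small violations. They propose the functional $\Psi$ of the least-squares solutions to (1). Two difficulties remain.

- **A model is still imposed.** The estimand $\Psi$ exists only if two normal equations are solvable. Inference on it uses further source, closedness and realizability conditions. These can fail just as (1) can.
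- **The guarantee is pointwise.** We show that no estimator of $\Psi$ is uniformly asymptotically linear, even on a sample space of sixteen points with all nuisance functions bounded (Proposition 2).

We remove both difficulties by a general theorem. Let $\psi$ be a bounded functional on an arbitrary model $\mathcal M$. Suppose that some estimator is asymptotically linear for $\psi$, uniformly on $\mathcal M$, with influence functions $\varphi_P$. Theorem 1 constructs a functional $\Theta$ on the set $\mathcal P$ of all distributions, influence functions $\phi_P$, and estimators $\widehat\Theta_n$ such that
$$
(\Theta(P),\phi_P)=(\psi(P),\varphi_P)\ \text{ on }\mathcal M,
\qquad
\sup_{P\in\mathcal P}\ n\,\mathbb E_P\Big[\Big(\widehat\Theta_n-\Theta(P)-\frac1n\sum_{i=1}^n\phi_P(W_i)\Big)^2\Big]\to0 .
$$
The hypothesis is also necessary. Thus the model is needed to interpret a confidence interval, but not for its coverage. No first-order efficiency is lost when the model is correct.

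The basic construction is simple. Compute the new estimator recursively on the two halves of the sample and average the results. Then move this average toward the original full-sample estimate, by no more than a prescribed tolerance.

Theorem 3 applies the construction to (1). Coverage holds uniformly over all distributions. Agreement with the structural parameter holds under the same complexity condition that Bennett et al. (2023) need when solutions are assumed to exist. The theorem also bounds the effect of violating the structural model. Under the complexity condition of Shen et al. (2026), this bound has the best possible exponent.

## 2. Setup and Identification

**Notation.** Observations $W_1,W_2,\dots$ are i.i.d. with law $P$ on a measurable space $E_W$, and $\mathcal P$ is the set of all probability measures on $E_W$. We write $\mathbb E_n$ for the average over $n$ observations. The $L^q$ norm under $P$ or its products is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $\operatorname{sd}$ denotes standard deviation. We set $\operatorname{clip}_c(x)=\max\{-c,\min\{x,c\}\}$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A sequence $R_n$ is $O_p(b_n)$ *uniformly on* $\mathcal M$ if for each $\zeta>0$ there is $C$ such that $\sup_{P\in\mathcal M}P(|R_n|>Cb_n)\le\zeta$ for all large $n$. Uniform $o_p$ is defined similarly.

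**Structural and least-squares functionals.** Let $T_P:L^2(P_X)\to L^2(P_Z)$ be conditional expectation. Let $m(w;h)$ and $\widetilde m(w;g)$ be known, measurable in $w$, and linear in $h$ and $g$. When their expectations are $L^2$-continuous, $a_P$ and $r_P$ denote the respective Riesz representers. The choice $\widetilde m(W;g)=Yg(Z)$ gives NPIV and proximal causal inference. The doubly robust score is
$$
\chi(W;h,g)=m(W;h)+\widetilde m(W;g)-h(X)g(Z).
$$
If (1) has minimum-norm least-squares solutions $h_P^\dagger,g_P^\dagger$, the estimand of Shen et al. (2026) is
$$
\Psi(P)=\mathbb E_P[h_P^\dagger(X)g_P^\dagger(Z)]=\mathbb E_P[\chi(W;h_P^\dagger,g_P^\dagger)].
$$
It is the structural parameter when the residuals $r_{P,\perp}=r_P-T_Ph_P^\dagger$ and $a_{P,\perp}=a_P-T_P^*g_P^\dagger$ vanish.

**Definition 1 (Uniform asymptotic linearity).** A functional $\psi:\mathcal M\to\mathbb R$ is *UAL on* $\mathcal M\subseteq\mathcal P$, with influence functions $\varphi_P$, if $\mathbb E_P\varphi_P=0$,
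$$
\lim_{t\to\infty}\sup_{P\in\mathcal M}\mathbb E_P[\varphi_P^2\,1\{\varphi_P^2>t\}]=0, \tag{2}
$$
and some estimators $\widehat\psi_n$ satisfy
$$
\widehat\psi_n-\psi(P)-\mathbb E_n\varphi_P=o_p(n^{-1/2})\quad\text{uniformly on }\mathcal M. \tag{3}
$$

This is the usual route to uniformly valid Wald intervals. Two negative results show what one can ask of an estimand. Their proofs are in Appendix A.

**Proposition 1 (Agreement on the whole structural model is impossible).** *Let $X,Z\in[0,1]$, $Y\in\{-1,1\}$, $m(W;h)=Xh(X)$ and $\widetilde m(W;g)=Yg(Z)$. Let $\mathcal P_0$ be the set of laws under which $(X,Z)$ has a density with uniform marginals. Suppose $\Theta:\mathcal P_0\to\mathbb R$ equals the structural parameter whenever $T_P$ has finite rank and (1) has bounded solutions. Then no estimator is consistent for $\Theta$ at every $P\in\mathcal P_0$.*

**Proposition 2 (The least-squares functional is not UAL).** *There is a family of laws on sixteen points that satisfies Assumptions 1 and 2 of Shen et al. (2026), with all six of their nuisance functions bounded by $2$, on which $\Psi$ is not UAL.*

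**Remark 1 (Consequences and earlier work).** By Proposition 1, agreement can be required only on a restricted structural model, such as one with bounded source norms. By Proposition 2, least squares does not provide the extension we want. Discontinuity of the structural parameter and its consequences for uniform inference were studied by Smucler et al. (2025) and Graham and Rotnitzky (2026); see also Deaner (2019). Graham and Rotnitzky also show that a bounded source condition restores pathwise differentiability *within* the structural model. Proposition 1 combines such a discontinuity with step-density approximations as in Canay et al. (2013) and a Baire argument as in Le Cam and Schwartz (1960).

## 3. Functional extension

Nothing in this section uses the structure of (1). Omitted proofs are in Appendix B.

**Kernels.** A *kernel of level $k$* is a measurable function of $2^k$ observations. For $f$ of level $j\le k$, let $A_kf$ be the level-$k$ kernel that averages $f$ over the $2^{k-j}$ consecutive blocks of length $2^j$. For a square-integrable $f$ of level $k$, define
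$$
\dot f(w)=\sum_{i\le2^k}\big(\mathbb E_P[f\mid W_i=w]-\mathbb E_Pf\big).
$$
For $n\ge2^k$, let $U_nf$ be the average of $f$ over all ordered $2^k$-tuples of distinct observations among the first $n$.

Block averaging leaves $\mathbb E_Pf$, $\dot f$ and $U_nf$ unchanged. For $f$ of level $j$, it also satisfies $2^{k/2}\operatorname{sd}(A_kf)=2^{j/2}\operatorname{sd}(f)$. For $f$ of level $k$, the decomposition of Hoeffding (1948) gives
$$
\|\dot f\|\le2^{k/2}\operatorname{sd}(f),\qquad
\|U_nf-\mathbb E_Pf-\mathbb E_n\dot f\|\le\frac{2^k}{n}\operatorname{sd}(f). \tag{4}
$$

**The recursion.** The construction has two inputs. The first is a sequence of base estimators $t_k$, $k\ge0$, where $t_k$ is a level-$k$ kernel with values in a compact interval $I$.

The second is a *schedule*. It consists of tolerances $\tau_k>0$ and a partition of $\{1,2,\dots\}$ into intervals, called *stages*, on each of which $\tau_k$ is constant. We require
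$$
\sum_k\tau_k2^{-k/2}<\infty,\qquad \tau_k\ge\rho\,\tau_{k-1}\ \text{ for a fixed }\rho\in(2^{-1/2},1).
$$
The schedule is *geometric* if all stages are finite, $\tau_0=\tau$, and $\tau_k=\tau\rho^i$ on the $i$th stage, $i\ge1$.

Set $S_0=t_0$ and
$$
S_k=A_kS_{k-1}+c_k,\qquad
c_k=G_k\operatorname{clip}_{\tau_k2^{-k/2}}\big(t_k-A_kS_{k-1}\big). \tag{5}
$$
The gate $G_k\in\{0,1\}$ checks whether too much variance has accumulated in the current stage. Let $j(k)$ be the level just before the stage containing $k$, and put
$$
D_k=2^{k/2}\big(S_k-A_kS_{j(k)}\big).
$$
For $j(k)<l<k$, the $2^k$ observations form $2^{k-l-1}$ disjoint pairs of adjacent level-$l$ blocks. Let $\pi_{k,l}$ be the fraction of pairs whose two values of $D_l$ differ by more than $\tau_k$. Set $G_k=1$ exactly when $\pi_{k,l}\le\omega:=10^{-6}$ for all such $l$.

If every stage is a single level, then $G_k\equiv1$. Our NPIV estimator is of this simpler kind.

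Since $S_k$ lies between $A_kS_{k-1}$ and $t_k$, it takes values in $I$. The estimand and estimator are
$$
\Theta(P)=\lim_{k\to\infty}\mathbb E_PS_k,\qquad
\widehat\Theta_n=U_nS_{\lfloor\log_2n\rfloor}. \tag{6}
$$
The limit exists for every $P$ because $|c_k|\le\tau_k2^{-k/2}$.

The first two lemmas hold at every distribution, however badly the base estimators behave.

**Lemma 1 (Variance within a stage).** *There is an absolute constant $C_0$ such that $\operatorname{sd}(D_k)\le C_0\tau_k$ for all $P\in\mathcal P$ and $k\ge1$.*

**Lemma 2 (Linearization).** *For a geometric schedule and every $P\in\mathcal P$, the limit $\phi_P=\lim_k\dot S_k$ exists in $L^2(P)$. The family $(\phi_P)$ is centered and satisfies (2) on $\mathcal P$. For a constant $C$ depending only on $\rho$, all $K\ge0$, and all $2^K\le n<2^{K+1}$,*
$$
|\Theta(P)-\mathbb E_PS_K|\le3\tau_K2^{-K/2},\qquad
\|\phi_P-\dot S_K\|\le C\tau_K,
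$$
$$
\sqrt n\,\|\widehat\Theta_n-\Theta(P)-\mathbb E_n\phi_P\|\le C\tau_K .
$$

Clipping ordinarily leaves a permanent bias. The next lemma shows that in (5) the bias is repaired at later levels, for as long as the base estimators remain accurate. The reason is that the error caused by clipping is usually exactly zero, and averaging such errors contracts their $L^q$ norm even after rescaling by $\sqrt2$.

**Lemma 3 (Tracking).** *There are an integer $q>2$ and a number $b\in(0,1)$, depending only on $\rho$, with the following property. Fix $P$, $K\ge0$, $\vartheta\in\mathbb R$ and a centered $\varphi\in L^2(P)$. Suppose that level-$k$ kernels $\ell_k$, which may depend on $P$, satisfy for $0\le k\le K$*
$$
P\big(2^{k/2}|t_k-\ell_k|>b\tau_k\big)\le b^q, \tag{T1}
$$
$$
2^{k/2}\|\ell_k-A_k\ell_{k-1}\|_q\le b\tau_k, \tag{T2}
$$
$$
2^{k/2}\|\ell_k-\vartheta-\mathbb E_{2^k}\varphi\|\le b\tau_k, \tag{T3}
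$$
*where $A_0\ell_{-1}$ means $t_0$. Then*
$$
|\mathbb E_PS_K-\vartheta|\le\tau_K2^{-K/2},\qquad\|\dot S_K-\varphi\|\le\tau_K. \tag{7}
$$

We can now prove the main result.

**Theorem 1 (Extension theorem).** *Let $\mathcal M\subseteq\mathcal P$ be any nonempty set. A functional $\psi:\mathcal M\to\mathbb R$ is the restriction of a functional that is UAL on $\mathcal P$ if and only if $\psi$ is bounded and UAL on $\mathcal M$.*

*In that case, let $\widehat\psi_n$ and $\varphi_P$ be as in Definition 1. Fix $\eta>0$, put $I=[\inf\psi-\eta,\ \sup\psi+\eta]$, and let $t_k$ be the projection of $\widehat\psi_{2^k}$ onto $I$. There is a geometric schedule for which $\Theta:\mathcal P\to I$ satisfies:*

1. *$\Theta(P)=\psi(P)$ and $\phi_P=\varphi_P$ for every $P\in\mathcal M$;*
2. *$\sup_{P\in\mathcal P}\sqrt n\,\|\widehat\Theta_n-\Theta(P)-\mathbb E_n\phi_P\|\to0$.*

*Suppose further that the $\varphi_P$ are uniformly bounded and that the remainder in (3) is uniformly $O_p(n^{-1/2-\gamma})$ for some $\gamma\in(0,1/2)$. Then one may use single-level stages and $\tau_k=\tau2^{-\gamma k}$ with any sufficiently large $\tau$, and the supremum in part 2 is $O(n^{-\gamma})$.*

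*Proof.* **Necessity.** Only boundedness needs proof. If a functional is UAL on $\mathcal P$, then for some $n$ its estimator is within $1$ of it with probability at least $3/4$ under every law. If two laws are within $1/(4n)$ in total variation, their $n$-fold products are within $1/4$. The two accuracy events then intersect, so the two values of the functional differ by at most $2$. Any two laws are joined by $4n$ such steps through their mixtures. Hence the functional is bounded.

**Sufficiency.** Part 2 holds for every geometric schedule by Lemma 2. For part 1, it suffices to choose the schedule so that (T1)–(T3) hold for all $k$ and all $P\in\mathcal M$, with $\vartheta=\psi(P)$ and $\varphi=\varphi_P$. One then lets $K\to\infty$ in (7).

Projection onto $I$ changes $\widehat\psi_n$ with probability tending uniformly to zero, so it preserves (3). Define
$$
\varphi_k=\varphi\,1\{\varphi^2\le2^k\},\qquad
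\ell_k=\psi(P)+\mathbb E_{2^k}\varphi_k,\qquad
L_k=\sup_{P\in\mathcal M}\mathbb E_P[\varphi_P^21\{\varphi_P^2>2^k\}].
$$
By (2), the $L_k$ are finite and tend to zero. We check the three conditions in reverse order.

- The left side of (T3) is at most $\|\varphi-\varphi_k\|+2^{k/2}\|\varphi-\varphi_k\|_1\le\sqrt{L_k}+L_k$.
- For $k\ge1$ we have $2^{k/2}|\ell_k-A_k\ell_{k-1}|\le N_k$, where $N_k$ counts the indices $i\le2^k$ with $\varphi(W_i)^2>2^{k-1}$. This count is binomial with mean at most $2L_{k-1}$. Therefore $\mathbb EN_k^q\le q!\,(\mathbb Ee^{N_k}-1)\le q!\,(e^{4L_{k-1}}-1)$. For $k=0$ we have $|\ell_0-t_0|\le|I|+1$.
- By (3) and the first item, $2^{k/2}|t_k-\ell_k|\to0$ in probability, uniformly on $\mathcal M$. For each $k$ this variable is bounded by $2^{k/2}(|I|+2^{k/2})$.

Hence there are finite positive numbers $\eta_k\to0$, independent of $P\in\mathcal M$, such that (T1)–(T3) hold whenever $b\tau_k\ge\eta_k$. Take $\tau=\sup_k\eta_k/(b\rho)$. Choose $0=j_0<j_1<\cdots$ so that $\eta_k\le b\tau\rho^{i+1}$ for all $k>j_i$. The geometric schedule with $i$th stage $(j_{i-1},j_i]$ has $b\tau_k\ge\eta_k$ for every $k$.

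**The rate.** Take $\rho=2^{-\gamma}$ and $\ell_k=\psi(P)+\mathbb E_{2^k}\varphi_P$. The left sides of (T3), and of (T2) for $k\ge1$, vanish. For large $\tau$, the assumed rate gives (T1) for all large $k$. The finitely many remaining conditions hold for large $\tau$ by boundedness. Lemma 2 gives the rate. ∎

Let $\sigma_P=\|\phi_P\|$. To estimate it, put $N=\lfloor\sqrt n\rfloor$ and compute $\widehat\Theta_N$ on $N$ disjoint subsamples of size $N$. Let $\widehat\sigma_n$ be $\sqrt N$ times the empirical standard deviation of these $N$ values.

**Corollary 1 (Inference, efficiency and stability).** *The following hold for any base estimators and any geometric schedule.*

*(a) For $c>0$, the interval $\mathrm{CI}_n=\big[\widehat\Theta_n\pm z_{1-\alpha/2}\max\{\widehat\sigma_n,c\}/\sqrt n\big]$ satisfies*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\big(\Theta(P)\in\mathrm{CI}_n\big)\ge1-\alpha .
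$$
*Its coverage tends to $1-\alpha$ uniformly over $\{P:\sigma_P\ge c\}$.*

*(b) At every $P\in\mathcal P$, the functional $\Theta$ is pathwise differentiable in the nonparametric model with efficient influence function $\phi_P$, and $\widehat\Theta_n$ is regular and efficient.*

*(c) There is $C<\infty$ such that $|\Theta(P)-\Theta(Q)|\le CH(P,Q)$ for all $P,Q\in\mathcal P$.*

The floor $c$ in (a) serves only to cover laws with a degenerate influence function. Part (c) controls $\Theta$ near the model. Far from the model, $\Theta$ can be kept close to a familiar estimand.

**Corollary 2 (Anchoring).** *Let $\psi$ be bounded and UAL on $\mathcal M$, and let $\Theta_0$ be UAL on $\mathcal P$. For every $\eta>0$ there is an extension $\Theta$ of $\psi$ that is UAL on $\mathcal P$, has influence functions $\varphi_P$ on $\mathcal M$, and satisfies*
$$
\sup_{\mathcal P}|\Theta-\Theta_0|\le\sup_{\mathcal M}|\psi-\Theta_0|+\eta .
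$$

No extension can do better than $\sup_{\mathcal M}|\psi-\Theta_0|$. By the delta method, $\Theta_0$ may be any continuously differentiable function of finitely many bounded moments. An example is two-stage least squares with bounded variables, fixed bases and a ridge penalty in both stages. The corollary then removes its regularization bias exactly on the model, by a correction that nowhere exceeds the largest such bias plus $\eta$.

The recursion also applies without asymptotic linearity, for instance to $h(x_0)$ in a mildly ill-posed problem.

**Theorem 2 (Extension at a given rate).** *Let $\psi$ be bounded on $\mathcal M$, and suppose $\widehat\psi_n-\psi(P)=O_p(n^{-\mu})$ uniformly on $\mathcal M$, with $0<\mu\le1/2$. Then $\psi$ has an extension to $\mathcal P$ that can be estimated with mean squared error $O(n^{-2\mu})$ uniformly on $\mathcal P$.*

**Remark 2 (Comparison with earlier work).** Model-free estimands have been built for particular problems, usually by projection or estimating equations (Beran, 1977; White, 1982; Hall and Inoue, 2003; Vansteelandt and Dukes, 2022). Andrews et al. (2025) survey this approach. Inference on such estimands generally needs its own conditions at the true law, such as a unique and nondegenerate minimizer or accurate nuisance estimates. Newey (1994) derives influence functions by *assuming* that an estimator has a pathwise differentiable limit under general misspecification. Theorem 1 shows that every uniformly asymptotically linear estimator of a bounded functional is equivalent on its model to an estimator with that property. Chen and Santos (2018) study regular estimators and misspecification locally, around one law. The difficulty here is to combine the local linear approximations into one global functional, as in the extension theorem of Whitney (1934).

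**Remark 3 (Ingredients and computation).** Differences between a full-sample estimate and two half-sample estimates appear in multilevel Monte Carlo (Blanchet and Glynn, 2015). Each clipping step is a limited-translation rule (Efron and Morris, 1971), and comparing estimates across scales recalls Lepski (1990).

With $K=\lfloor\log_2n\rfloor$, one evaluation of $S_K$ runs the base estimator on blocks of total size at most $n(K+1)$. Replacing $U_nS_K$ by an average over $M$ random orderings adds at most $\operatorname{Var}(S_K)/M$ to the mean squared error. By Lemma 1, this is $O(1/(nM))$ for a geometric schedule, so any $M\to\infty$ preserves asymptotic linearity.

## 4. Nuisance learners

We return to (1). Fix $B\ge1$, source exponents $\beta_h,\beta_g\in(0,1]$, and a complexity rate $\delta_n=n^{-\nu}$ with $0<\nu<1/2$. Put
$$
\kappa_h=\frac{\beta_h}{1+\beta_h},\qquad
\kappa_g=\frac{\beta_g}{1+\beta_g},\qquad
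\underline\kappa=\min\{\kappa_h,\kappa_g\},\qquad
\overline\kappa=\max\{\kappa_h,\kappa_g\}.
$$

Let $\mathcal H_n,\mathcal H_n'$ be nonempty finite classes of functions of $x$, and let $\mathcal G_n,\mathcal G_n'$ be nonempty finite classes of functions of $z$. The primed classes are critics. Each class has at most $\exp(Bn\delta_n^2)$ elements, all bounded by $B$. Infinite classes enter through their $\delta_n$-nets. For example, Hölder balls of smoothness $s$ in dimension $p$ give $\nu=s/(2s+p)$.

The next definition measures by one number the failure of solvability, realizability and closedness.

**Definition 2 (Approximate solutions).** For $\varepsilon\ge0$, a pair $(h_0,g_0)$ of functions bounded by $B$ is an *$\varepsilon$-solution at $P$* if the following hold.

- **(a) Continuity.** For bounded $h$, we have $\|m(W;h)\|\le B\|h\|$ and $|m(W;h)|\le B\sup|h|$ almost surely. The same bounds hold for $\widetilde m$.
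- **(b) Residuals.** $\|T_Ph_0-r_P\|\le\varepsilon$ and $\|T_P^*g_0-a_P\|\le\varepsilon$.
- **(c) Source conditions.** $h_0=(T_P^*T_P)^{\beta_h/2}w_h$ and $g_0=(T_PT_P^*)^{\beta_g/2}w_g$, with $\|w_h\|,\|w_g\|\le B$.
- **(d) Realizability and closedness.** For all $n$, $h\in\mathcal H_n$ and $g\in\mathcal G_n$, each of the $L^2$ distances
$$
\operatorname{dist}(h_0,\mathcal H_n),\quad \operatorname{dist}(g_0,\mathcal G_n),\quad \operatorname{dist}(T_P(h_0-h),\mathcal G_n'),\quad \operatorname{dist}(T_P^*(g_0-g),\mathcal H_n')
$$
is at most $B\delta_n+\varepsilon$.

The laws with a $0$-solution form a sieve version of the structural model of Bennett et al. (2023). Source exponents above $1$ imply (c) with exponent $1$, since $\|T_P\|_{\rm op}\le1$. No smoothness is required of the residuals.

We use the minimax learner of Bennett et al. (2023), with $\lambda=\delta_n^{2/(1+\beta_h)}$:
$$
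\widehat h\in\operatorname*{arg\,min}_{h\in\mathcal H_n}\ \max_{g\in\mathcal G_n'}\ \mathbb E_n\big[2\{\widetilde m(W;g)-h(X)g(Z)\}-g(Z)^2+\lambda h(X)^2\big]. \tag{8}
$$
The learner $\widehat g$ is defined symmetrically, and ties are broken in a fixed order. The next lemma adapts their analysis to approximate solutions. Its proof is in Appendix C.

**Lemma 4 (Convergence rates).** *For each $\zeta\in(0,1)$ there is $C=C(B,\zeta)$ with the following property. If $(h_0,g_0)$ is an $\varepsilon$-solution at $P$ and $\varepsilon\le\delta_n$, then with probability at least $1-\zeta$,*
$$
\|T_P(\widehat h-h_0)\|+\|T_P^*(\widehat g-g_0)\|\le C\delta_n,\qquad
\|\widehat h-h_0\|\le C\delta_n^{\kappa_h},\qquad
\|\widehat g-g_0\|\le C\delta_n^{\kappa_g}.
$$

## 5. Debiased inference on the extended functional

The base estimator is the cross-fitted doubly robust estimator. Set $t_0=0$. For $k\ge1$, fit $(\widehat h,\widehat g)$ on one half of the $2^k$ observations and average $\chi(W;\widehat h,\widehat g)$ over the other half. Exchange the halves and average the two results. Let $t_k$ be the projection of this average onto $I=[-3B^2,3B^2]$.

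Assume that the classes are chosen so that
$$
\sqrt n\,\delta_n^{1+\overline\kappa}\to0. \tag{9}
$$
Choose $\kappa\in[\underline\kappa,\overline\kappa]$ such that
$$
\gamma:=\nu(1+\kappa)-\tfrac12\in(0,\nu\underline\kappa],
\qquad\text{and put}\quad d=1+\kappa-\underline\kappa .
$$
Such a $\kappa$ exists because $\gamma<\nu\underline\kappa$ at $\kappa=\underline\kappa$, while $\gamma>0$ at $\kappa=\overline\kappa$. Define $\Theta$ and $\widehat\Theta_n$ by (5) and (6), with single-level stages and $\tau_k=\tau2^{-\gamma k}$.

**Theorem 3 (NPIV inference at every distribution).**

1. **Validity.** *For every $\tau>0$, Corollary 1 holds. For all $n$ and a constant $C_\gamma$ depending only on $\gamma$,*
$$
\sup_{P\in\mathcal P}\sqrt n\,\|\widehat\Theta_n-\Theta(P)-\mathbb E_n\phi_P\|\le C_\gamma\,\tau\,n^{-\gamma}.
$$

2. **Interpretation.** *There is $\tau^*$, depending only on $B$ and the exponents, such that for each $\tau\ge\tau^*$ the following holds. If $(h_0,g_0)$ is any $\varepsilon$-solution at any $P$, and $\vartheta=\mathbb E_P[\chi(W;h_0,g_0)]$, then*
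$$
|\Theta(P)-\vartheta|\le C\varepsilon^{1+\underline\kappa/d},\qquad
\|\phi_P-\{\chi(\cdot\,;h_0,g_0)-\vartheta\}\|\le C\varepsilon^{\gamma/(\nu d)}. \tag{10}
$$
*The constant $C$ depends only on $\tau$, $B$ and the exponents. In particular, if $\varepsilon=0$, then $\Theta(P)$ is the structural parameter and $\phi_P$ is the usual doubly robust influence function.*

If $\sqrt n\,\delta_n^{1+\underline\kappa}\to0$, we may take $\kappa=\underline\kappa$. This is automatic under (9) when $\beta_h=\beta_g$. The first bound in (10) is then $C\varepsilon^{1+\underline\kappa}$, and this exponent cannot be improved.

**Proposition 3 (Optimality of the exponent).** *For any $\beta_h,\beta_g,\nu$ as above, there are $m,\widetilde m$, a constant $B$ and classes with the following property. For every $\varepsilon\in(0,1]$, some law has two $\varepsilon$-solutions whose values of $\vartheta$ differ by $\varepsilon^{1+\underline\kappa}$. Consequently, no functional satisfies the first bound in (10) for this problem with an exponent larger than $1+\underline\kappa$.*

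Both proofs are in Appendix D.

**Remark 4 (Meaning under mild violations).** In the IV setting, (10) reads
$$
\Theta(P)=\mathbb E_P[m(W;h_0)]+\mathbb E_P[g_0(Z)\{Y-h_0(X)\}]+O(\varepsilon^{1+\underline\kappa/d}).
$$
If $h_0$ is the causal response and exclusion fails slightly, the estimand is the causal quantity plus the familiar linear bias from the invalid instrument, up to a higher-order term.

**Remark 5 (Comparison with Shen et al. (2026) and Bennett et al. (2023)).** Suppose $(h_P^\dagger,g_P^\dagger)$ exist, are bounded by $B$, and satisfy (a), (c) and (d) with $\varepsilon=\max\{\|r_{P,\perp}\|,\|a_{P,\perp}\|\}$. Then they form an $\varepsilon$-solution with $\vartheta=\Psi(P)$. For $\beta_h=\beta_g=1$ we obtain
$$
|\Theta(P)-\Psi(P)|\le C\max\{\|r_{P,\perp}\|,\|a_{P,\perp}\|\}^{3/2}.
$$
Thus the two estimands agree to first order in the residuals.

When both residuals may be nonzero, the pointwise guarantee of Shen et al. uses $\beta_h,\beta_g\ge1$, $\delta_n=o(n^{-1/3})$ and six learned nuisance functions. Part 1 of Theorem 3 uses two learners, places no condition on $P$, and is uniform. Condition (9) is $\delta_n=o(n^{-(1+\beta)/(2+4\beta)})$ with $\beta=\max\{\beta_h,\beta_g\}$. For $\beta\le1$, this is the condition of Bennett et al. under correct specification.

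## 6. Conclusions

Whenever a bounded functional has a uniformly asymptotically linear estimator on a model, there is an equivalent procedure whose Wald intervals are valid without the model. This applies to efficient estimators as well. For NPIV, it meets the three requirements of Shen et al. (2026), with agreement on a bounded structural model. Proposition 1 shows that some such restriction is unavoidable.

The extension is not unique. Off the model it depends on the base estimator and the tolerances, much as a misspecified GMM estimand depends on its weighting matrix. Theorem 3 limits this dependence near the structural model, and Corollary 2 offers a way to limit it everywhere. A causal reading still requires the structural assumptions. We have not optimized the constants or studied the finite-sample choice of $\tau$.

## Appendix A. Proofs for identification

**Proof of Proposition 1.** Take densities with respect to the uniform law on $[0,1]\times\{-1,1\}\times[0,1]$. Then $\mathcal P_0$ is a closed subset of $L^1$, and hence a complete metric space. We show that $\Theta$ takes every real value in every neighborhood of every $P\in\mathcal P_0$.

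First, average the density of $P$ over the cells of a fine $J\times J$ grid in $(x,z)$, and mix it with a small amount of the uniform law. Then mix it with a small amount of the uniform law on the diagonal cells. The determinant of the matrix of cell probabilities is a nonzero polynomial in the last mixing weight, so we can make it nonzero.

This gives $P'\in\mathcal P_0$, arbitrarily close to $P$, with a step density $p'$ bounded away from zero. The operator $T_{P'}$ and its adjoint are bijections on step functions. Both annihilate functions with mean zero on each grid interval.

Write $x=a'(x)+\eta v(x)$, where $a'$ is a step function, $v$ has mean zero on each grid interval, $\|v\|=1$ and $\eta>0$. Let the step functions $h',g'$ solve $T_{P'}h'=r_{P'}$ and $T_{P'}^*g'=a'$. For any $c\in\mathbb R$ and all small $s>0$,
$$
p'(x,y,z)+s\,v(z)\{v(x)+cy\}
$$
is the density of a law $Q\in\mathcal P_0$. For this law,
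$$
T_Qh=T_{P'}h+s\langle v,h\rangle v,\qquad r_Q=r_{P'}+scv .
$$
So $T_Q$ has finite rank, and the bounded functions $h'+cv$ and $g'+(\eta/s)v$ solve (1). Therefore $\Theta(Q)=\langle a',h'\rangle+c\eta$. Since $c$ is arbitrary and $Q\to P'$ as $s\to0$, the claim follows.

If $\widehat\Theta_n$ were consistent everywhere, the continuous functions $P\mapsto\mathbb E_P\arctan\widehat\Theta_n$ would converge pointwise to $\arctan\Theta$. By Baire's theorem, this limit would have a point of continuity, a contradiction. ∎

**Proof of Proposition 2.** Let $X,Z\in\{-1,1\}^2$, $Y=Z_2$, $m(W;h)=X_2h(X)$ and $\widetilde m(W;g)=Yg(Z)$. For $s\in(0,1/4]$ and $\xi\in\{-1,0,1\}$, define
$$
v(x)=(1-\xi^2s^4)^{1/2}x_1+\xi s^2x_2,\qquad
p_{s,\xi}(x,z)=\tfrac1{16}\{1+s\,v(x)v(z)\}\ge\tfrac1{32}.
$$
The marginals are uniform, $\|v\|=1$, and $Th=\mathbb Eh+s\langle v,h\rangle v$. The projections of $r=z_2$ and $a=x_2$ onto the ranges of $T$ and $T^*$ are both $\xi s^2v$. Hence
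$$
h^\dagger=g^\dagger=\xi sv,\qquad \Psi=\xi^2s^3 .
$$
The two weak-metric Riesz representers of Shen et al., which solve $T\alpha^h=g^\dagger$ and $T^*\alpha^g=h^\dagger$, equal $\xi v$. These four functions and both residuals are bounded by $2$.

Suppose $\Psi$ were UAL on this family, and take $s=n^{-1/6}$. Then $\sqrt n\,\Psi=\xi^2$ and
$$
p_{s,\xi}/p_{s,0}=1+\xi n^{-1/2}\{x_1z_2+x_2z_1+o(1)\}.
$$
The influence functions are uniformly bounded, because every point has mass at least $1/32$. Pass to a subsequence along which they converge for each $\xi$.

Apply (3) at $p_{s,0}$ and Le Cam's third lemma (van der Vaart, 1998, Example 6.7). Under $p_{s,\xi}$, the variable $\sqrt n\,\widehat\psi_n$ then has a normal limit with mean $\xi c$, where $c$ does not depend on $\xi$. By (3) at $p_{s,\xi}$, the same limit has mean $\xi^2$. Taking $\xi=\pm1$ gives $c=1=-c$, a contradiction. ∎

## Appendix B. Proofs for the functional extension

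**Proof of (4).** Symmetrizing $f$ preserves $\mathbb E_Pf$, $\dot f$ and $U_nf$, and does not increase the variance. So let $f$ be symmetric of order $M=2^k$, and let $\zeta_i$ be the variance of its $i$th Hoeffding component. Then
$$
\operatorname{Var}f=\sum_{i\ge1}\binom Mi\zeta_i,\qquad \|\dot f\|^2=M^2\zeta_1 .
$$
The remainder in (4) has variance $\sum_{i\ge2}\binom Mi^2\binom ni^{-1}\zeta_i$. Both bounds follow, using $\binom Mi/\binom ni\le(M/n)^2$ for $i\ge2$. ∎

Below, superscripts $L$ and $R$ denote a kernel evaluated on two adjacent blocks. These two values are i.i.d.

**Proof of Lemma 1.** Fix a stage and rescale so that its tolerance is $1$. Let $j$ be the level before the stage, and in this proof set $D_j=0$. Within the stage,
$$
D_k=\frac{D_{k-1}^L+D_{k-1}^R}{\sqrt2}+2^{k/2}c_k,\qquad|2^{k/2}c_k|\le G_k .
$$
Put $s_k=\operatorname{sd}(D_k)$ and $v_k=\|D_k-\mathbb ED_k\|_4$. Independence and the triangle inequality give
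$$
s_k\le s_{k-1}+P(G_k=1)^{1/2},\qquad
v_k\le\big(\tfrac12v_{k-1}^4+\tfrac32s_{k-1}^4\big)^{1/4}+2 .
$$

If $s_k\le1$ throughout the stage, there is nothing to prove. Otherwise let $l$ be the first level with $s_l>1$. Then $s_l\le2$. Also $v_l\le13$ by induction, since $(13^4/2+3/2)^{1/4}+2<13$.

The variable $V=D_l^L-D_l^R$ satisfies $\mathbb EV^2>2$ and $\mathbb EV^4=2v_l^4+6s_l^4<6\cdot10^4$. By Cauchy–Schwarz,
$$
2<\mathbb EV^2\le1+\{\mathbb EV^4\cdot P(|V|>1)\}^{1/2},
$$
so $P(|V|>1)>2\omega$.

For $k>l$ in the stage, $\pi_{k,l}$ is therefore an average of $2^{k-l-1}$ i.i.d. indicators with mean above $2\omega$. Chebyshev's inequality gives
$$
P(G_k=1)\le P(\pi_{k,l}\le\omega)\le\frac{2^{-(k-l-1)}}{4\omega^2}.
$$
Hence $s_k\le2+(2\omega)^{-1}\sum_{i\ge0}2^{-i/2}=:C_0$. ∎

**Proof of Lemma 2.** The first bound follows from $\sum_{k>K}\tau_k2^{-k/2}\le3\tau_K2^{-K/2}$.

By (4) and Lemma 1, $\|\dot S_k-\dot S_{j(k)}\|\le C_0\tau_k$. Telescoping over stages gives, for $k>K$,
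$$
\|\dot S_k-\dot S_K\|\le C_0\tau_K+C_0\tau_K\sum_{i\ge0}\rho^i .
$$
Since $\tau_K\to0$, the limit $\phi_P$ exists, is centered, and satisfies the second bound. Moreover $|\dot S_K|\le2^K|I|$. Thus $\phi_P$ is approximated in $L^2(P)$, uniformly in $P$, by functions whose bound does not depend on $P$. This implies (2).

Finally, $\widehat\Theta_n=U_nt_0+\sum_{k=1}^KU_nc_k$, and $U_nt_0$ is exactly linear. Applying (4) to each $c_k$,
$$
\sqrt n\,\|\widehat\Theta_n-\mathbb E_PS_K-\mathbb E_n\dot S_K\|
\le\sum_{k=1}^K\frac{2^{k/2}\tau_k}{\sqrt n}
\le\tau_K\sum_{i\ge0}(\sqrt2\rho)^{-i}.
$$
The series converges because $\sqrt2\rho>1$. Combining this with the first two bounds proves the third. ∎

**Proof of Lemma 3.** *Constants.* Choose an integer $q>2$ with $\theta:=3^{1/q}/(\sqrt2\rho)<1$. Put $u=5b/(1-\theta)$, and choose $b>0$ so small that
$$
b^q+u^q+400u^2/\omega^2\le2^{-q}. \tag{11}
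$$
This implies $2u\le1$ and $50u^2\le\omega/2$.

*A comparison sequence.* Let $o_k=t_k$ if $2^{k/2}|t_k-\ell_k|\le b\tau_k$, and let $o_k=\ell_k$ otherwise. Then
$$
P(o_k\ne t_k)\le b^q,\qquad2^{k/2}|o_k-\ell_k|\le b\tau_k .
$$
By (T2) and $\tau_{k-1}\le\sqrt2\tau_k$, the variable $\Delta_k=2^{k/2}(o_k-A_ko_{k-1})$ satisfies
$$
\|\Delta_k\|_q\le2b\tau_k+\sqrt2\,b\tau_{k-1}\le4b\tau_k .
$$

Put $e_k=2^{k/2}(S_k-o_k)$. We prove by induction on $k\le K$ that
$$
\|e_k\|_q\le u\tau_k,\qquad P(e_k\ne0)\le2^{-q}. \tag{12}
$$
Together with (T3), this implies that $R_k=2^{k/2}(S_k-\vartheta-\mathbb E_{2^k}\varphi)$ satisfies
$$
\|R_k\|\le(u+2b)\tau_k\le2u\tau_k\le\tau_k. \tag{13}
$$
At $k=K$, (13) yields (7), by taking expectations and by the first bound in (4).

For $k=0$ we have $e_0=t_0-o_0$ and $|e_0|\le|t_0-\ell_0|$. So (12) follows from (T1) and (T2). Now assume (12) at all levels below $k$.

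*The norm bound.* For real $x,y$,
$$
|x+y|^q\le|x|^q+|y|^q+2^{q-1}\big(|x|^q1\{y\ne0\}+|y|^q1\{x\ne0\}\big).
$$
By independence and $P(e_{k-1}\ne0)\le2^{-q}$, this gives $\mathbb E|e_{k-1}^L+e_{k-1}^R|^q\le3\,\mathbb E|e_{k-1}|^q$. Therefore
$$
x_k:=2^{k/2}(A_kS_{k-1}-o_k)=\frac{e_{k-1}^L+e_{k-1}^R}{\sqrt2}-\Delta_k
$$
satisfies $\|x_k\|_q\le(\theta u+4b)\tau_k\le u\tau_k$.

On the event $\{t_k=o_k\}$, the recursion (5) gives
$$
e_k=x_k-G_k\operatorname{clip}_{\tau_k}(x_k),
$$
so $|e_k|\le|x_k|$. Off this event, $|e_k|\le|x_k|+\tau_k$. Hence
$$
\|e_k\|_q\le\|x_k\|_q+b\tau_k\le(\theta u+5b)\tau_k=u\tau_k .
$$

*The probability bound.* We have $e_k=0$ whenever $t_k=o_k$, $|x_k|\le\tau_k$ and $G_k=1$. By Markov's inequality,
$$
P(e_k\ne0)\le b^q+u^q+P(G_k=0).
$$
It remains to bound the last term. Let $j=j(k)<l<k$. Since $D_l=R_l-2^{(l-j)/2}A_lR_j$, (13) gives
$$
\operatorname{sd}(D_l)\le\|R_l\|+\|R_j\|\le2u(\tau_l+\tau_j)\le5u\tau_k .
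$$
Each indicator in $\pi_{k,l}$ therefore has mean at most $50u^2\le\omega/2$. By Chebyshev's inequality,
$$
P(\pi_{k,l}>\omega)\le\frac{200u^2}{\omega^2}\,2^{-(k-l-1)}.
$$
Summing over $l$ gives $P(G_k=0)\le400u^2/\omega^2$. Now (11) completes the induction. ∎

**Proof of Corollary 1.** (a) The statistic $\widehat\sigma_n$ is the empirical standard deviation of $N$ i.i.d. copies of $\sqrt N\,\mathbb E_N\phi_P+R$, where $\sup_P\|R\|\to0$ by Lemma 2. Given $\eta>0$, use (2) to write $\phi_P=\phi'+\phi''$ with both parts centered, $\phi'$ bounded uniformly in $P$, and $\|\phi''\|\le\eta$.

The empirical standard deviation is a seminorm bounded by the root mean square. So dropping $\phi''$ and $R$ changes it by at most $\eta+o(1)$ in $L^2$. The variables $\sqrt N\,\mathbb E_N\phi'$ have uniformly bounded fourth moments. By Chebyshev's inequality, their empirical variance differs from $\|\phi'\|^2$ by a uniform $o_p(1)$. Since $\eta$ is arbitrary, $\widehat\sigma_n-\sigma_P=o_p(1)$ uniformly on $\mathcal P$.

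Take any sequence of laws $Q_n$ and a subsequence along which $\sigma_{Q_n}\to\sigma$. Lemma 2, (2) and Lindeberg's theorem give
$$
\sqrt n\,(\widehat\Theta_n-\Theta(Q_n))\rightsquigarrow N(0,\sigma^2)\quad\text{under }Q_n. \tag{14}
$$
Also $\max\{\widehat\sigma_n,c\}\to\max\{\sigma,c\}$ in probability. The limiting coverage is thus at least $1-\alpha$, with equality if $\sigma\ge c$. Since $\sup_P\sigma_P<\infty$, both claims follow.

(b) Let $P_t$ be a path through $P$ that is differentiable in quadratic mean with score $s$. Let $t\downarrow0$ along any sequence and put $n=\lfloor t^{-2}\rfloor$. By Le Cam's third lemma, under $P_t$,
$$
\sqrt n(\widehat\Theta_n-\Theta(P))\rightsquigarrow N(\mathbb E_P[\phi_Ps],\sigma_P^2).
$$
Comparing this with (14) along subsequences shows that $\sqrt n\{\Theta(P_t)-\Theta(P)\}\to\mathbb E_P[\phi_Ps]$. This proves differentiability and regularity. The tangent space consists of all centered functions in $L^2(P)$, so $\phi_P$ is the efficient influence function.

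(c) By Lemma 2, $\mathbb E_P(\widehat\Theta_n-\Theta(P))^2\le C_1/n$ for all $n$ and $P$. Suppose $0<H(P,Q)\le1/4$, and take $n=\lfloor1/(16H^2(P,Q))\rfloor$. The $n$-fold products are within $\sqrt n\,H(P,Q)\le1/4$ in total variation. Under each law, $\widehat\Theta_n$ is within $2\sqrt{C_1/n}$ of its target with probability at least $3/4$. These two events intersect, so
$$
|\Theta(P)-\Theta(Q)|\le4\sqrt{C_1/n}\le CH(P,Q).
$$
For $H(P,Q)>1/4$, use the boundedness of $\Theta$. ∎

**Proof of Corollary 2.** By Theorem 1, $\Theta_0$ is bounded. So $\psi-\Theta_0$ is bounded and UAL on $\mathcal M$, with the difference of the two influence functions. Extend it by Theorem 1 and add $\Theta_0$. The bound follows because the extension takes values in $I$. ∎

**Proof of Theorem 2.** Let $t_k$ be the projection of $\widehat\psi_{2^k}$ onto a compact interval $I\supseteq\psi(\mathcal M)$. Take $\rho=3/4$ and $\tau_k=\tau2^{(1/2-\mu)k}$. Use single-level stages if $\mu<1/2$, and one infinite stage if $\mu=1/2$.

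For large $\tau$, Lemma 3 applies at every $P\in\mathcal M$ and every $K$, with $\varphi=0$ and $\ell_k=\vartheta=\psi(P)$. Hence $\Theta=\psi$ on $\mathcal M$.

For any $P\in\mathcal P$, the bias of $S_K$ is at most $\tau\sum_{k>K}2^{-\mu k}$. If $\mu<1/2$, then $2^{K/2}\operatorname{sd}(S_K)\le|I|+\sum_{k\le K}\tau_k=O(\tau_K)$. If $\mu=1/2$, Lemma 1 gives $2^{K/2}\operatorname{sd}(S_K)\le|I|+C_0\tau$. In both cases $\|S_K-\Theta(P)\|=O(2^{-\mu K})$ uniformly in $P$. Take $K=\lfloor\log_2n\rfloor$. ∎

## Appendix C. Proofs for nuisance learners

**Proof of Lemma 4.** By symmetry it suffices to treat $\widehat h$. Write $T=T_P$, $\delta=\delta_n$ and $\beta=\beta_h$. For $h\in\mathcal H_n$, put
$$
f=h-h_0,\qquad\Lambda(f)=\|Tf\|^2+\lambda\|f\|^2 .
$$

*Concentration.* The variable $F_{h,g}=2\{\widetilde m(W;g)-h(X)g(Z)\}-g(Z)^2$ is bounded by $5B^2$ and has $L^2$ norm at most $5B\|g\|$. By Definition 2(b), its mean is within $2\delta\|g\|$ of $-2\langle Tf,g\rangle-\|g\|^2$. Also $|h^2-h_0^2|\le2B|f|$.

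Apply Bernstein's inequality and a union bound, using $n\delta^2\ge1$. With probability at least $1-\zeta/2$, the two empirical averages deviate from their means by at most $C(\delta\|g\|+\delta^2)$ and $C(\delta\|f\|+\delta^2)$, for all $h\in\mathcal H_n$ and $g\in\mathcal G_n'$. On this event,
$$
\big|\mathbb E_nF_{h,g}+2\langle Tf,g\rangle+\|g\|^2\big|\le\tfrac12\|g\|^2+C\delta^2,
$$
$$
\big|\mathbb E_n[h^2-h_0^2]-\|f\|^2-2\langle h_0,f\rangle\big|\le\tfrac12\|f\|^2+C\delta^2 .
$$

*The critic.* The first inequality implies
$$
\tfrac14\|Tf\|^2-C\delta^2\le\max_{g\in\mathcal G_n'}\mathbb E_nF_{h,g}\le2\|Tf\|^2+C\delta^2 .
$$
For the upper bound, maximize $-2\langle Tf,g\rangle-\frac12\|g\|^2$ over all $g$. For the lower bound, use Definition 2(d) to choose $g=-Tf+e\in\mathcal G_n'$ with $\|e\|\le(B+1)\delta$. Then $-2\langle Tf,g\rangle-\frac32\|g\|^2\ge\frac14\|Tf\|^2-\frac52\|e\|^2$.

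*The penalty.* The source condition and Hölder's inequality for the spectral measure of $T^*T$ give
$$
|\langle h_0,f\rangle|\le B\|Tf\|^\beta\|f\|^{1-\beta}\le B\lambda^{-(1-\beta)/2}\Lambda(f)^{1/2}.
$$
Since $\lambda^{(1+\beta)/2}=\delta$, it follows that $2\lambda|\langle h_0,f\rangle|\le\Lambda(f)/8+8B^2\delta^2$.

*Conclusion.* Combine these bounds and use $\lambda\le1$. The maximized objective in (8), minus $\lambda\mathbb E_nh_0^2$, lies between $\Lambda(f)/8-C\delta^2$ and $3\Lambda(f)+C\delta^2$. By Definition 2(d), some $h\in\mathcal H_n$ has $\Lambda(f)\le2(B+1)^2\delta^2$. Hence $\Lambda(\widehat h-h_0)\le C\delta^2$. This gives both rates, since $\delta/\sqrt\lambda=\delta^{\kappa_h}$. ∎

## Appendix D. Proofs for debiased inference

**Proof of Theorem 3.** The schedule is geometric with $\rho=2^{-\gamma}$, and $0<\gamma<1/4$. Part 1 is therefore Lemma 2 and Corollary 1.

For part 2, we apply Lemma 3 with
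$$
\varphi=\chi(\cdot\,;h_0,g_0)-\vartheta,\qquad\ell_k=\mathbb E_{2^k}\chi(W;h_0,g_0).
$$
The left sides of (T3), and of (T2) for $k\ge1$, vanish. The conditions at $k=0$ hold if $b\tau\ge3B^2$. Since $\ell_k\in I$ almost surely, projection onto $I$ does not increase the distance from the base estimator to $\ell_k$.

It remains to check (T1). Fix $k\ge1$ with $\varepsilon\le\delta_{2^k}^d$, and let $n=2^{k-1}$. Then $\varepsilon\le\delta_n^d\le\delta_n$, so Lemma 4 applies to each half. Conditionally on the training half, the mean of $\chi(W;\widehat h,\widehat g)-\chi(W;h_0,g_0)$ is
$$
\langle a_P-T_P^*g_0,\widehat h-h_0\rangle+\langle r_P-T_Ph_0,\widehat g-g_0\rangle-\langle T_P(\widehat h-h_0),\widehat g-g_0\rangle .
$$
In the last term the operator can be moved to either factor. So on the event of Lemma 4, the absolute value of this mean is at most
$$
C\big(\varepsilon\delta_n^{\underline\kappa}+\delta_n^{1+\overline\kappa}\big)\le C\delta_n^{1+\kappa}=Cn^{-1/2-\gamma}.
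$$
On the same event, the conditional standard deviation of the average over the other half is at most
$$
2Bn^{-1/2}\big(\|\widehat h-h_0\|+\|\widehat g-g_0\|\big)\le Cn^{-1/2}\delta_n^{\underline\kappa}\le Cn^{-1/2-\gamma}.
$$
For each of the two folds, use Lemma 4 and Chebyshev's inequality, each with failure probability $b^q/4$. This gives
$$
P\big(2^{k/2}|t_k-\ell_k|>C_22^{-\gamma k}\big)\le b^q,
$$
where $C_2$ depends only on $B$ and the exponents. So (T1) holds for $\tau\ge\tau^*:=\max\{C_2,3B^2\}/b$.

Lemmas 2 and 3 now show that, for every $K$ with $\varepsilon\le\delta_{2^K}^d$,
$$
|\Theta(P)-\vartheta|\le4\tau2^{-(1/2+\gamma)K}=4\tau\,\delta_{2^K}^{1+\kappa},\qquad
\|\phi_P-\varphi\|\le C\tau\,\delta_{2^K}^{\gamma/\nu}.
$$
If $\varepsilon=0$, let $K\to\infty$. If $0<\varepsilon\le1$, take the largest such $K$, so that $\delta_{2^K}\le2^\nu\varepsilon^{1/d}$. Since $(1+\kappa)/d=1+\underline\kappa/d$, this proves (10). If $\varepsilon>1$, then (10) holds because $\Theta$, $\vartheta$, $\|\phi_P\|$ and $\|\varphi\|$ are uniformly bounded. ∎

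**Proof of Proposition 3.** By symmetry, assume $\kappa_h=\underline\kappa$. Let $X,Z\in\{-1,1\}$ and $Y=(Y_1,Y_2)\in[-1,1]^2$, with $\widetilde m(W;g)=Y_1g(Z)$ and $m(W;h)=Y_2h(X)$.

Let $\mathcal H_n$ and $\mathcal G_n$ consist of the functions $cx$ and $cz$ with $c\in\delta_n\mathbb Z$ and $|c|\le1$. Define the critic classes in the same way with $|c|\le2$. Each class has at most $5n^\nu$ elements, which is at most $\exp(Bn^{1-2\nu})$ for a suitable $B\ge2$.

Let $X$ and $Z$ be uniform with $\mathbb E[XZ]=s:=\varepsilon^{1/(1+\beta_h)}$, and set $Y=(\varepsilon Z,\varepsilon X)$. Then
$$
T_Px=sz,\qquad T_P^*z=sx,\qquad r_P=\varepsilon z,\qquad a_P=\varepsilon x .
$$
The pair $(0,0)$ is an $\varepsilon$-solution with $\vartheta=0$.

Now take $h_0=s^{\beta_h}x=(T_P^*T_P)^{\beta_h/2}x$. It satisfies $T_Ph_0=r_P$, and the grids approximate every function in Definition 2(d) to within $\delta_n$. So $(h_0,0)$ is also an $\varepsilon$-solution, with $\vartheta=\varepsilon s^{\beta_h}=\varepsilon^{1+\kappa_h}$. ∎
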